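# On the failure of Kantorovich's criterion for the two-step modified Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For operators with a Lipschitz derivative, Newton's method converges under Kantorovich's criterion $L\beta\le 1/2$, and the two-step modified Newton (King–Werner) method converges under Potra's criterion $L\beta\le 1/3$. We show that Potra's constant can be raised to $0.498$ in every Banach space, but not to $1/2$. The second assertion follows from a general result on Newton steps whose Jacobian is taken at a point predicted from the current and the preceding Jacobian, with prescribed nonnegative weights of sum at most $1/2$. Unless all weights vanish, there is a smooth map of $\mathbb R^3$ for which the iterates tend to infinity from an open set of initial points that satisfy $L\beta<1/2$ in the maximum norm. Thus Newton's method is the only member of this class for which Kantorovich's theorem holds in all Banach spaces.

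**Keywords:** two-step modified Newton method, midpoint method, Kantorovich criterion, semilocal convergence, counterexample

## 1 Introduction

We consider an equation $\mathbf f(\mathbf x)=\mathbf 0$, where $\mathbf f$ is a continuously differentiable map from an open convex subset $D$ of a Banach space into a Banach space. The two-step modified Newton method for this equation is

$$
\begin{cases}
\mathbf y_k=\mathbf x_k-\mathbf f'(\mathbf z_{k-1})^{-1}\mathbf f(\mathbf x_k),\\
\mathbf x_{k+1}=\mathbf x_k-\mathbf f'(\mathbf z_k)^{-1}\mathbf f(\mathbf x_k),
\end{cases}
\qquad k=0,1,2,\dots,\tag{1.1}
$$

with $\mathbf z_{-1}=\mathbf x_0$ and $\mathbf z_k=(\mathbf x_k+\mathbf y_k)/2$. It goes back to King [8] and Werner [12] and was proposed again by McDougall and Wotherspoon [10]. It uses as many evaluations per step as Newton's method and has order $1+\sqrt2$ at a nonsingular zero of a smooth map.

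We work under Kantorovich's hypotheses: $\mathbf f'(\mathbf x_0)$ is invertible, and for some $L,\beta>0$,

$$
\begin{gathered}
\|\mathbf f'(\mathbf x_0)^{-1}\mathbf f(\mathbf x_0)\|\le\beta,\qquad \overline{\mathbf B}(\mathbf x_0,1/L)\subset D,\\
\|\mathbf f'(\mathbf x_0)^{-1}[\mathbf f'(\mathbf x)-\mathbf f'(\mathbf y)]\|\le L\|\mathbf x-\mathbf y\|\quad(\mathbf x,\mathbf y\in D).
\end{gathered}\tag{1.2}
$$

Kantorovich's theorem states that Newton's method converges to a zero of $\mathbf f$ if $L\beta\le1/2$, and does so quadratically if $L\beta<1/2$ (see [5]).

For (1.1), Potra [11] obtained the criterion $L\beta\le1/3$, which we quote from [9, Section 4.1]. Cárdenas, Castro and Sierra [2] gave semilocal results under conditions on the second derivative. For the related midpoint method, see [1, 4].

Liang and Ling [9] applied (1.1) to the nonsymmetric algebraic Riccati equation of transport theory, which depends on parameters $c\in(0,1]$ and $\alpha\in[0,1)$. In the maximum norm and with $\mathbf x_0=\mathbf 0$, their system has $\beta=1$ and $L=c(1+\alpha)$, so their error bound requires $c(1+\alpha)\le1/3$. They observed a comparable rate at $c(1+\alpha)=1/2$ and raised the problem of weakening the criterion.

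The natural candidate for the best constant is $1/2$. No larger constant guarantees a zero, and (1.1) converges on Kantorovich's extremal polynomial $Lt^2/2-t+\beta$ whenever $L\beta\le1/2$. We know of no published result that decides whether $1/2$ suffices under (1.2) alone.

We prove that it does not: the best constant $h^*$ over all Banach spaces satisfies

$$0.498\le h^*<\tfrac12 .$$

The upper bound comes from a smooth map of $\mathbb R^3$ with the maximum norm, on which Newton's method converges quadratically while (1.1) diverges to infinity. The construction applies to every method of the class (3.1) below except Newton's. This class contains the midpoint method, versions of (1.1) with a damped predictor, and all schedules fixed in advance that switch between these and Newton's method.

Section 2 contains notation and an estimate for Hessians. Section 3 introduces the class of methods and studies it at a double root. The two bounds on $h^*$ are proved in Section 4, and Section 5 lists what remains open.

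## 2 Preliminaries

We write $\mathbf B(\mathbf w,\rho)$ for an open ball, $t_+=\max\{t,0\}$, and $\mathbf e=(1,1,1)^\top$. Inequalities between pairs are componentwise.

Except in Section 4.2, the space is $\mathbb R^3$ with the maximum norm, and its coordinates are $(r,s,p)$. For a real function $g$ on $\mathbb R^3$ put

$$\|g''(\mathbf x)\|=\max\{|g''(\mathbf x)\mathbf u\mathbf v| : \mathbf u,\mathbf v\in\{-1,1\}^3\}.$$

This is the norm of the bilinear form $g''(\mathbf x)$. In computing it, we may fix one coordinate of both $\mathbf u$ and $\mathbf v$ to be $1$.

Suppose that $\mathbf f$ is $C^1$, that it is $C^2$ off finitely many planes, and that $\|f_i''\|\le1$ there for $i=1,2,3$. Integration along segments then gives

$$\|\mathbf f'(\mathbf x)-\mathbf f'(\mathbf y)\|\le\|\mathbf x-\mathbf y\|\qquad(\mathbf x,\mathbf y\in\mathbb R^3).\tag{2.1}$$

The function $p^2/2$ has Hessian norm exactly $1$. The following lemma lowers this norm on a half-space, which leaves room for perturbations there.

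**Lemma 2.1.** *Let $\lambda,\mu\in(0,1)$, $\kappa_1,\kappa_2\in[0,1/10]$ and $c_0\in\mathbb R$. Put $\ell_1=c_0-\lambda s-p$ and $\ell_2=\mu r-p$. If $\psi$ is $C^1$ and piecewise quadratic with $0\le\psi''\le1$, then*

$$g=\psi(p)-\tfrac{\kappa_1}2(\ell_1)_+^2-\tfrac{\kappa_2}2(\ell_2)_+^2$$

*satisfies, off finitely many planes,*

$$\|g''\|\le1-\kappa_1(1-\lambda)^2\,\mathbb 1_{\ell_1>0}-\kappa_2(1-\mu)^2\,\mathbb 1_{\ell_2>0}.$$

*Proof.* For sign vectors with third coordinate $1$,

$$g''\mathbf u\mathbf v=\psi''-\kappa_1(1+\lambda u_2)(1+\lambda v_2)\mathbb 1_{\ell_1>0}-\kappa_2(1-\mu u_1)(1-\mu v_1)\mathbb 1_{\ell_2>0}.$$

This lies between $-4/5$ and the stated bound, and the bound is at least $4/5$. ∎

## 3 Look-ahead Newton methods

Fix sequences $\theta_k,\tau_k\ge0$ with $\theta_k+\tau_k\le1/2$. The associated *look-ahead method* is

$$
\begin{cases}
\mathbf z_k=\mathbf x_k-\big[\theta_k\mathbf f'(\mathbf x_k)^{-1}+\tau_k\mathbf f'(\mathbf z_{k-1})^{-1}\big]\mathbf f(\mathbf x_k),\\
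\mathbf x_{k+1}=\mathbf x_k-\mathbf f'(\mathbf z_k)^{-1}\mathbf f(\mathbf x_k),
\end{cases}\tag{3.1}
$$

with $\mathbf z_{-1}=\mathbf x_0$. The constant choices $(\theta_k,\tau_k)=(0,0)$, $(0,\frac12)$ and $(\frac12,0)$ give Newton's method, the method (1.1) and the midpoint method, respectively. We call $\mathbf x_0,\mathbf z_0,\mathbf x_1,\mathbf z_1,\dots$ the *orbit*.

Orbits will be computed one linear coordinate at a time. Let $E$ be a linear combination of the components of $\mathbf f$, and let $P$ be a linear form. If $\mathbf f'(\mathbf v)$ is invertible and $E'(\mathbf v)=dP$ with a scalar $d\ne0$, then

$$P\big(\mathbf f'(\mathbf v)^{-1}\mathbf f(\mathbf x)\big)=E(\mathbf x)/d.\tag{3.2}$$

For $0<a\le b$ and $1\le\omega\le1.1$, define $T_k^\omega(a,b)=(a',b')$ by

$$b'=a-\frac{\omega a^2}{2}\Big(\frac{\theta_k}{a}+\frac{\tau_k}{b}\Big),\qquad a'=a-\frac{\omega a^2}{2b'}.$$

The map $T_k^1$ is the step $(x_k,z_{k-1})\mapsto(x_{k+1},z_k)$ of (3.1) for the function $x^2/2$. The map $T_k^\omega$ results when the function value at $x_k$ is multiplied by $\omega$ and the derivatives are unchanged.

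**Lemma 3.1.** *The map $T_k^\omega$ is homogeneous of degree one, and the following hold.*

1. *$0<a'\le a/2$ and $(1-\omega/4)a\le b'\le a$.*
2. *$\partial_\omega a'\le-a/2$ and $\partial_\omega b'\le0$.*
3. *If $\omega=1$, then $\partial_aa'\ge1/9$, $\partial_ab'\ge1/2$, $\partial_ba'\ge0$ and $\partial_bb'\ge0$.*

*Proof.* Put $u=1-\frac\omega2(\theta_k+\tau_ka/b)\in[1-\omega/4,1]$. Then $b'=au$ and $a'=a(1-\omega/(2u))$. This gives homogeneity, the first two statements, and the signs of the derivatives in $b$. For $\omega=1$ we have $\tau_ka/(2b)\le1-u$, so

$$\partial_ab'\ge2u-1\ge\frac12,\qquad \partial_aa'\ge1-\frac1{2u}-\frac{1-u}{2u^2}=1-\frac1{2u^2}\ge\frac19 .\qquad∎$$

The effect of a multiplier $\omega>1$ accumulates, however close $\omega$ is to $1$.

**Lemma 3.2.** *Let $1<\omega\le1.1$, $0<a_N\le b_N$ and $0<A_N\le B_N$. For $k\ge N$ put*

$$(a_{k+1},b_{k+1})=T_k^1(a_k,b_k),\qquad (A_{k+1},B_{k+1})=T_k^\omega(A_k,B_k).$$

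*Then $t_k=\max\{A_k/a_k,B_k/b_k\}$ is nonincreasing and tends to $0$.*

*Proof.* By Lemma 3.1, $T_k^1$ preserves order on $\{0<a\le b\}$: increase first $b$ and then $a$. Hence

$$(A',B'):=T_k^1(A_k,B_k)\le t_k(a_{k+1},b_{k+1}).$$

The same lemma gives $B_{k+1}\le B'$ and $A_{k+1}\le A'-(\omega-1)A_k/2\le(2-\omega)A'$. Thus

$$A_{k+1}\le(2-\omega)t_ka_{k+1},\qquad B_{k+1}\le t_kb_{k+1},$$

and $t_{k+1}\le t_k$. One more step gives $A_{k+2}\le(2-\omega)t_ka_{k+2}$. Since $\partial_ab'\ge1/2$ and $b_{k+2}\le a_{k+1}$, it also gives

$$B_{k+2}\le t_kb_{k+2}-\tfrac12(\omega-1)t_ka_{k+1}\le\tfrac12(3-\omega)t_kb_{k+2}.$$

Therefore $t_{k+2}\le\frac12(3-\omega)t_k$. ∎

## 4 Convergence analysis

We first construct the divergent example and then prove convergence for $L\beta\le0.498$.

### 4.1 Divergence under Kantorovich's criterion

In the example, the coordinates $r$ and $p$ approach a double root together. A look-ahead step makes an auxiliary coordinate overshoot, and this allows us to give $p$ a small lead. We then enlarge the lead at every scale until the Jacobian is nearly singular.

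Two familiar ideas are used. Newton's method preserves rays for a homogeneous quadratic map, a basic fact in the theory of singular roots [6, 7]. Examples can be built by prescribing an orbit and fitting a function to it, as in the work of Cartis, Gould and Toint [3]. The difficulty here is that the fitting must not increase the Lipschitz constant.

**Theorem 4.1.** *Let $\theta_k,\tau_k\ge0$ and $\theta_k+\tau_k\le1/2$ for all $k$, and suppose that these numbers are not all zero. Then there are a $C^\infty$ map $\mathbf g:\mathbb R^3\to\mathbb R^3$ and a nonempty open set $U\subset\mathbb R^3$ with the following properties in the maximum norm.*

1. *$\|\mathbf g'(\mathbf x)-\mathbf g'(\mathbf y)\|\le\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y$.*
2. *$\|\mathbf g'(\mathbf x_0)^{-1}\|^2\|\mathbf g(\mathbf x_0)\|<1/2$ for all $\mathbf x_0\in U$. In particular, (1.2) holds with $L\beta<1/2$.*
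3. *For every $\mathbf x_0\in U$, the iteration (3.1) for $\mathbf g$ is well defined and $\|\mathbf x_k\|\to\infty$.*

*Proof.* In Steps 1–4 we modify a map $\mathbf f$ repeatedly, always keeping (2.1) and starting from $\mathbf x_0=\mathbf e$. Near $\mathbf e$ the map remains quadratic, with

$$\mathbf f(\mathbf e)=\mathbf e/2,\qquad \mathbf f'(\mathbf e)=I.\tag{4.1}$$

**Step 1: an overshoot.** Let $n-1$ be the first index with $\theta_{n-1}+\tau_{n-1}>0$. Put $(\bar a_0,\bar b_0)=(1,1)$, $(\bar a_{k+1},\bar b_{k+1})=T_k^1(\bar a_k,\bar b_k)$ and $\sigma=\bar b_n$. Then $0<\sigma<\bar a_{n-1}\le1$ and

$$\sigma-2\bar a_n=(\bar a_{n-1}-\sigma)^2/\sigma>0.\tag{4.2}$$

Write $m=(r+s)/2$ and define

$$
\varphi(m)=\begin{cases}m^2/2,&m\ge\sigma,\\ \sigma(m-\sigma/2),&m\le\sigma,\end{cases}
\qquad
\psi(p)=\begin{cases}p^2/2,&p\ge-1,\\-p-1/2,&p\le-1.\end{cases}
$$

Our first map is

$$f_1=r^2/2,\qquad f_2=2\varphi(m)-r^2/2,\qquad f_3=\psi(p).$$

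It satisfies (4.1). For sign vectors with first coordinate $1$, the value $f_2''\mathbf u\mathbf v$ is $-1$ or $2\varphi''-1$. So (2.1) holds as well.

Since $(f_1+f_2)/2=\varphi(m)$, the coordinates $r,m,p$ evolve independently by (3.2). We have $r=p=\bar a_k$ at $\mathbf x_k$ and $r=p=\bar b_{k+1}$ at $\mathbf z_k$. The coordinate $m$ behaves as follows.

- Before $\mathbf x_n$, we have $m=r\ge\sigma$.
- At $\mathbf x_n$, we have $m=\bar a_n<\sigma/2$ by (4.2).
- At $\mathbf z_n$, we have $\sigma-2m=(1-\theta_n-\tau_n)(\sigma-2\bar a_n)>0$, because $\varphi'=\sigma$ at both $\mathbf x_n$ and $\mathbf z_{n-1}$.
- From $\mathbf x_{n+1}$ on, we have $m=\sigma/2$.

Thus $\sigma-s>r$ at $\mathbf x_n$ and $\mathbf z_n$, while $\sigma-s\le r$ at all other points of the orbit. Choose $\lambda\in(0,1)$ close to $1$ and $\varrho\in(0,1)$ small, and put

$$\ell(t,s)=\lambda(\sigma-s)-t-\varrho .$$

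Then $\ell(r,s)>0$ at $\mathbf x_n$ and $\mathbf z_n$, and $\ell(r,s)\le-\varrho$ on the rest of the orbit.

**Step 2: a lead for $p$.** Let $\chi_*$ be smooth, equal to $1$ near $\mathbf x_n$ and $\mathbf z_n$, and compactly supported in $\{\ell(p,s)>0,\ p>0\}$. Keep $f_2$ and put

$$f_1=\frac{r^2}2-\frac{\kappa_1}2\ell(r,s)_+^2,\qquad f_3=\psi(p)-\frac{\kappa_1}2\ell(p,s)_+^2+\varepsilon\chi_* .$$

Apply Lemma 2.1 to both components, with $r$ in place of $p$ for $f_1$. It shows that (2.1) holds if

$$0<\kappa_1\le1/10,\qquad 0<\varepsilon\sup\|\chi_*''\|\le\kappa_1(1-\lambda)^2.\tag{4.3}$$

Let $N=n+2$. The orbit up to $\mathbf x_n$ is unchanged. Its further points up to $\mathbf x_N$ are smooth functions of $(\kappa_1,\varepsilon)$ near $(0,0)$.

If $\varepsilon=0$, then $p=r$ at these points, because $f_3$ is the same function of $(p,s)$ as $f_1$ is of $(r,s)$. If $\kappa_1=0$, then $r$ is unperturbed and

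$$\big(p(\mathbf x_N),p(\mathbf z_{N-1})\big)=T_{n+1}^1T_n^{\,1+2\varepsilon/\bar a_n^2}(\bar a_n,\bar b_n).$$

By Lemma 3.1, both components have a negative derivative in $\varepsilon$ at $0$. So at each of $\mathbf x_N$ and $\mathbf z_{N-1}$, the difference $r-p$ vanishes for $\varepsilon=0$ and has a positive $\varepsilon$-derivative near $(0,0)$.

Take small $\kappa_1,\varepsilon$ satisfying (4.3). There are then numbers $0<\mu_0<\mu<1$ with

$$p<\mu_0r\quad\text{at }\mathbf x_N\text{ and }\mathbf z_{N-1}.\tag{4.4}$$

By continuity, the following strict inequalities from Step 1 persist:

$$
\begin{aligned}
&p>p(\mathbf x_N)>0,\quad r>1.2\,r(\mathbf x_N)>0&&\text{at all points before }\mathbf x_N,\\
&\ell(r,s)<0,\quad \ell(p,s)<0,\quad m<\sigma&&\text{at }\mathbf x_{N-1},\ \mathbf z_{N-1},\ \mathbf x_N.
\end{aligned}\tag{4.5}
$$

We do not change $f_1$ and $f_2$ again before Step 5. They do not involve $p$, so they determine the coordinates $(r,s)$ of the whole orbit. Where $\ell(r,s)<0$ and $m<\sigma$, we have $f_1=r^2/2$ and $f_1+f_2=2\sigma(m-\sigma/2)$. Put $a_k=r(\mathbf x_k)$ and $b_k=r(\mathbf z_{k-1})$. Induction gives, for $k\ge N$,

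$$m(\mathbf x_k)=m(\mathbf z_k)=\sigma/2,\qquad (a_{k+1},b_{k+1})=T_k^1(a_k,b_k).\tag{4.6}$$

Indeed, $m=\sigma/2$ and $r>0$ imply $\ell(r,s)=(\lambda-1)r-\varrho<0$. At these points $\mathbf f'$ is invertible whenever $\partial_pf_3\ne0$.

**Step 3: enlarging the lead.** Subtract $\frac{\kappa_2}2(\mu r-p)_+^2$ from $f_3$. Take $\kappa_2\in(0,1/10]$ so small that the orbit exists up to $\mathbf x_N$ and still satisfies (4.4) and (4.5). By Lemma 2.1 and (4.3), the bound (2.1) persists, and

$$\|f_3''\|\le1-\kappa_2(1-\mu)^2\quad\text{where }p<\mu r.\tag{4.7}$$

Put

$$\nu=\frac{\kappa_2\mu}{1-\kappa_2}<\frac13,\qquad P=p+\nu r,\qquad E=f_3+\nu\mu f_1 .$$

Completing the square gives

$$E=(1-\kappa_2)P^2/2\quad\text{where }\ \ell(r,s)<0,\ \ \ell(p,s)<0,\ \ -1<p<\mu r.\tag{4.8}$$

We now prescribe the continuation of the orbit. Let $A_N=P(\mathbf x_N)$ and $B_N=P(\mathbf z_{N-1})$, so that $0<A_N<B_N$. For $\omega\in(1,1.1]$ put $(A_{k+1},B_{k+1})=T_k^\omega(A_k,B_k)$. The *target points* $\mathbf x_k,\mathbf z_k$, $k\ge N$, are defined by (4.6) and

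$$P(\mathbf x_k)=A_k,\qquad P(\mathbf z_k)=B_{k+1}.$$

By (4.4) and Lemma 3.2, they satisfy $0<P\le(\mu_0+\nu)r$, and hence

$$-r/3<p\le\mu_0r.\tag{4.9}$$

They also satisfy $\ell(p,s)=\lambda r-p-\varrho<0$. If $r\le\varrho/2$, this follows from (4.9). Since $r\le a_k\le2^{N-k}$, the remaining indices are bounded in terms of $N$ and $\varrho$. At those finitely many points, $p-r\to0$ as $(\kappa_1,\varepsilon,\kappa_2,\omega)\to(0,0,0,1)$, uniformly in $\mu$. It therefore suffices to choose these parameters in a fixed small neighbourhood of that limit, as we do. Thus (4.8) holds near $\mathbf z_{N-1}$ and near every target point.

Choose a smooth function $\chi(r,p)$ that equals $1$ near the compact set

$$\{3/4\le r\le1,\ -1/3\le p\le\mu_0r\}$$

and is compactly supported in $\{0.7<r<1.2,\ -1<p<\mu r\}$. For $k\ge N$ put $\chi_k=\chi(r/a_k,p/a_k)$. These functions have disjoint supports, since $a_{k+1}\le a_k/2$. They vanish near all points before $\mathbf x_N$, by (4.5). By Lemma 3.1 and (4.9), $\chi_k=1$ near the target points $\mathbf x_k$ and $\mathbf z_k$.

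For $K>N$ and $0<d\le A_K$, add to $f_3$ the function

$$(1-\kappa_2)\Big[\frac{\omega-1}2\sum_{k=N}^KA_k^2\chi_k-(A_K-d)(P-A_K)\chi_K\Big].\tag{4.10}$$

The derivatives of $\chi_k$ of order $j$ are $\mathcal O(a_k^{-j})$. Also $A_k\le2a_k$, and $|P|\le2a_k$ on the support of $\chi_k$. So the Hessian norm of (4.10) is at most

$$C(\omega-1+A_K/a_K),$$

where $C$ depends only on $\chi$. Fix $\omega$ close to $1$ and then, by Lemma 3.2, take $K$ large. We can arrange that this bound is at most $\kappa_2(1-\mu)^2$ and that $a_K\le\varrho/2$. By (4.7), the new map satisfies (2.1) for every $d\in(0,A_K]$.

For $N\le k<K$, the addition multiplies $E(\mathbf x_k)$ by $\omega$ and leaves the derivatives at $\mathbf x_k$ and $\mathbf z_k$ unchanged. By (3.2), the orbit therefore follows the target points up to $\mathbf x_K$. There we have

$$E(\mathbf x_K)=(1-\kappa_2)\omega A_K^2/2,\qquad E'(\mathbf x_K)=(1-\kappa_2)dP.$$

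The next point $\mathbf z_K$ consequently satisfies

$$P(\mathbf z_K)=A_K-d+\gamma(d),\qquad \gamma(d)=d-\frac{\omega A_K^2}2\Big(\frac{\theta_K}d+\frac{\tau_K}{B_K}\Big).$$

Suppose that $\gamma(d)>0$. Then $0<P(\mathbf z_K)\le B_{K+1}$, so $\mathbf z_K$ satisfies (4.9). It lies in the region of (4.8), and $\chi_K=1$ near it. Hence $E'(\mathbf z_K)=(1-\kappa_2)\gamma(d)P$ and

$$P(\mathbf x_{K+1})=A_K-\frac{\omega A_K^2}{2\gamma(d)}.\tag{4.11}$$

The function $\gamma$ is continuous on $(0,A_K]$, with $\gamma(A_K)=B_{K+1}>0$ and $\gamma(d)\le d$. It therefore takes arbitrarily small positive values, and (4.11) can be made as negative as we wish.

**Step 4: preventing a return.** Let $h:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For $M\ge3$ put

$$H=h(M/p)\,h(r/p)\,h(s/p)\quad(p<0),\qquad H=0\quad(p\ge0),$$

and replace $f_3$ by $(1-H)f_3+H(1+e^p)$.

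The smooth function $H$ is supported in $\mathcal C=\{p<-\max(M,|r|,|s|)\}$. This set misses the orbit up to $\mathbf z_K$ and the supports of $\chi_*$ and all $\chi_k$. On $\mathcal C$, the derivatives of $H$ of order $j\le2$ are $\mathcal O(|p|^{-j})$. Those of $u=f_3-1-e^p$, formed with the old $f_3$, are

$$\mathcal O\big((\kappa_1+\kappa_2+1/M)\,|p|^{2-j}\big),$$

because $\psi$ is affine there. The implied constants are absolute.

The new component is $1+e^p+(1-H)u$. Its Hessian norm on $\mathcal C$ is thus at most $C_0(\kappa_1+\kappa_2+1/M)$, with an absolute constant $C_0\ge1$. We take $M=3C_0$ and impose $\kappa_1,\kappa_2\le1/M$ from the start. Then (2.1) holds, and

$$f_3=1+e^p\quad\text{where }p<-2M,\ |r|<M,\ |s|<M.$$

Choose $d$ so that $\gamma(d)>0$ and $P(\mathbf x_{K+1})<-2M-1$. Note that $p<P$ on the orbit. The vector $\mathbf f'(\mathbf x_{K+1})^{-1}\mathbf f(\mathbf x_{K+1})$ has positive coordinates $r$ and $p$, so $P$ is positive on it. By (3.2) and $E(\mathbf x_{K+1})>0$, the form $P$ is also positive on $\mathbf f'(\mathbf z_K)^{-1}\mathbf f(\mathbf x_{K+1})$.

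It follows that $P(\mathbf z_{K+1})\le P(\mathbf x_{K+1})$, and then that $P(\mathbf x_{K+2})<P(\mathbf x_{K+1})$. So $\mathbf z_{K+1}$ and $\mathbf x_{K+2}$ belong to the open set

$$V=\{0<r<1,\quad |2m-\sigma|<\tfrac12\min(\varrho,\sigma),\quad p<-2M-1\}.$$

**Step 5: smoothness and strict inequality.** Let $\Lambda_\delta\ge0$ be a smooth even function of integral $1$ supported in $\mathbf B(\mathbf 0,\delta)$. Put

$$\mathbf g=\mathbf f*\Lambda_\delta-\delta\mathbf e .$$

This map is smooth and has the first property of the theorem. Moreover,

$$\|\mathbf g-\mathbf f+\delta\mathbf e\|\le\delta^2/2,\qquad\|\mathbf g'-\mathbf f'\|\le\delta.$$

For small $\delta$, (4.1) gives $\mathbf g'(\mathbf e)=I$ and $\|\mathbf g(\mathbf e)\|<1/2$. So the second property holds near $\mathbf e$.

On $V$ we have $\ell(r,s)<-\varrho/2$, $m<3\sigma/4$ and $|s|<2$. For small $\delta$ it follows that, on $V$,

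$$g_1=\tfrac12(r^2-r_\delta^2),\qquad g_1+g_2=2\sigma(m-m_\delta),\qquad g_3=1-\delta+C_\delta e^p.$$

Here $0<r_\delta\le\sqrt{2\delta}$ and $0<C_\delta\le e^\delta$, and $m_\delta=\sigma/2+\delta/\sigma$ lies in the range of $m$ allowed in $V$.

Consider the condition

$$\mathbf x_k,\mathbf z_{k-1}\in V,\qquad r_\delta<r(\mathbf x_k)<r(\mathbf z_{k-1}).\tag{4.12}$$

A finite part of an orbit depends continuously on the initial point and on the map in the $C^1$ topology. We can therefore fix a small $\delta$ and a neighbourhood $U$ of $\mathbf e$ on which the second property holds, such that every orbit of $\mathbf g$ from $U$ exists up to $\mathbf x_{K+2}$ and satisfies (4.12) for $k=K+2$.

Suppose that (4.12) holds for some $k$. Put $a=r(\mathbf x_k)$ and $G=(a^2-r_\delta^2)/2$. Then

$$\frac{a+r_\delta}2<a-\frac G{2a}\le r(\mathbf z_k)\le a.$$

Also $m(\mathbf z_k)$ lies between $m(\mathbf x_k)$ and $m_\delta$, and $p(\mathbf z_k)\le p(\mathbf x_k)$. Thus $\mathbf z_k$ lies in $V$, where $\mathbf g'$ is invertible. The second equation of (3.1) now gives

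$$r_\delta<r(\mathbf x_{k+1})\le a-G/a<r(\mathbf z_k),\qquad m(\mathbf x_{k+1})=m_\delta,\qquad p(\mathbf x_{k+1})\le p(\mathbf x_k)-1.$$

Hence (4.12) holds for all $k\ge K+2$, and $p(\mathbf x_k)\to-\infty$. ∎

**Remark 4.1.** One nonzero weight is enough. Kantorovich's guarantee is lost if a single look-ahead step, however short, is followed by Newton steps only. It is also lost if (1.1) is preceded by any fixed number of Newton steps. The theorem does not cover safeguards that choose the weights from the computed residuals.

### 4.2 Convergence for $L\beta\le0.498$

We return to (1.1) in an arbitrary Banach space. Since the iterates may overshoot, we compare them with the centres of an auxiliary sequence of nested balls.

Call a ball $\mathbf B(\mathbf w,\rho)\subset D$ *admissible* if $\mathbf f'(\mathbf w)$ is invertible and $\mathbf f'(\mathbf w)^{-1}\mathbf f'$ is Lipschitz on the ball with constant $1/\rho$. A pair $(\mathbf x,\mathbf z)$ has *type* $(\eta,\zeta,\xi)$ in this ball if

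$$\|\mathbf f'(\mathbf w)^{-1}\mathbf f(\mathbf w)\|\le\eta\rho,\qquad\|\mathbf z-\mathbf w\|\le\zeta\rho,\qquad\|\mathbf x-\mathbf z\|\le\xi\rho .$$

These notions and the iteration are preserved on passing to the map $\mathbf u\mapsto\rho^{-1}\mathbf f'(\mathbf w)^{-1}\mathbf f(\mathbf w+\rho\mathbf u)$. We may thus normalize an admissible ball to be $\mathbf B(\mathbf 0,1)$, with

$$\mathbf f(\mathbf u)=\mathbf u-\mathbf b-G(\mathbf u),\qquad G(\mathbf 0)=\mathbf 0,\quad G'(\mathbf 0)=0,$$

where $G'$ is $1$-Lipschitz. Then $\|G'(\mathbf u)\|\le\|\mathbf u\|$ and

$$
\begin{aligned}
\|G(\mathbf u)-G(\mathbf v)-G'(\mathbf v)(\mathbf u-\mathbf v)\|&\le\tfrac12\|\mathbf u-\mathbf v\|^2,\\
\|G(\mathbf u)-G(\mathbf v)\|&\le\tfrac12(\|\mathbf u\|+\|\mathbf v\|)\|\mathbf u-\mathbf v\|.
\end{aligned}\tag{4.13}
$$

If $\|\mathbf w\|\le t<1$, the Neumann series gives $\|\mathbf f'(\mathbf w)^{-1}\|\le1/(1-t)$. So the smaller ball $\mathbf B(\mathbf w,1-t)$ is again admissible.

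**Lemma 4.1.** *Let the pair $(\mathbf x_k,\mathbf z_k)$ of (1.1) have type $(\eta,\zeta,\xi)$ in an admissible ball of radius $\rho$, where $\eta\le1/2$ and $\zeta+\xi<1$. Put*

$$t=\eta+\frac{\eta^2}4,\qquad d=\frac{\xi^2+\zeta^2+2\eta\zeta}{2(1-\zeta)},\qquad q=\frac{2d+(\eta+d)^2}{4(1-\zeta)},$$

*and assume that $\eta+d<1$. Then $(\mathbf x_{k+1},\mathbf z_{k+1})$ is defined and has type*

$$\left(\frac{2t^2-\eta^2}{4(1-t)^2},\quad \frac{d(2+2\eta+d)+4\zeta q}{4(1-t)},\quad \frac q{1-t}\right)\tag{4.14}$$

*in an admissible ball of radius $(1-t)\rho$ whose centre is within $t\rho$ of the old centre.*

*Proof.* Normalize the ball, so that $\|\mathbf b\|\le\eta$. Write $\mathbf x,\mathbf z,\mathbf x_+,\mathbf z_+$ for the four points. As the new centre take

$$\mathbf w=\mathbf b+\tfrac12G(\mathbf b).$$

Then $\|\mathbf w\|\le t$ and $\mathbf f(\mathbf w)=-\frac12G(\mathbf b)-[G(\mathbf w)-G(\mathbf b)]$. By (4.13),

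$$\|\mathbf f(\mathbf w)\|\le\frac{\eta^2}4+\frac{(t+\eta)(t-\eta)}2=\frac{2t^2-\eta^2}4 .$$

This gives the first entry of (4.14).

The operator $\mathbf f'(\mathbf z)$ has an inverse of norm at most $1/(1-\zeta)$. The equation defining $\mathbf x_+$ can be written as

$$\mathbf x_+-\mathbf b=[G(\mathbf x)-G(\mathbf z)-G'(\mathbf z)(\mathbf x-\mathbf z)]+[G(\mathbf z)-G'(\mathbf z)\mathbf z]+G'(\mathbf z)\mathbf x_+ .$$

Hence $\|\mathbf x_+-\mathbf b\|\le\frac12\xi^2+\frac12\zeta^2+\zeta(\eta+\|\mathbf x_+-\mathbf b\|)$, that is, $\|\mathbf x_+-\mathbf b\|\le d$. So $\mathbf x_+$ lies in the unit ball, and $\|\mathbf f(\mathbf x_+)\|\le d+(\eta+d)^2/2$. Since

$$\mathbf z_+=\mathbf x_+-\tfrac12\mathbf f'(\mathbf z)^{-1}\mathbf f(\mathbf x_+),$$

we obtain $\|\mathbf z_+-\mathbf x_+\|\le q$. This gives the third entry.

Finally, the equation for $\mathbf z_+$ is equivalent to

$$\mathbf z_+-\mathbf w=\tfrac12(\mathbf x_+-\mathbf b)+\tfrac12[G(\mathbf x_+)-G(\mathbf b)]+G'(\mathbf z)(\mathbf z_+-\mathbf x_+).$$

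The right-hand side has norm at most $d/2+d(2\eta+d)/4+\zeta q$, which gives the second entry. ∎

**Theorem 4.2.** *Assume (1.2) in arbitrary Banach spaces, with $L\beta\le0.498$. Then the iteration (1.1) is well defined and converges to a zero $\mathbf x^*\in\mathbf B(\mathbf x_0,1/L)$ of $\mathbf f$, and*

$$\|\mathbf x_k-\mathbf x^*\|\le\beta\,5^{-2^{k-5}}\qquad(k\ge5).$$

*Proof.* Increase $L$ so that $L\beta=0.498$, and normalize the admissible ball $\mathbf B(\mathbf x_0,1/L)$. Then $\|\mathbf b\|\le0.498$, $\mathbf z_0=\mathbf b/2$ and $\|\mathbf f(\mathbf z_0)\|\le0.249+0.249^2/2$. Therefore $(\mathbf x_0,\mathbf z_0)$ has type $(0.4965,\,0,\,0.332)$ in $\mathbf B(\mathbf z_0,0.751)$.

Apply Lemma 4.1 five times. In the table, each triple $(\eta,\zeta,\xi)$ after the first is an upper bound for the exact value of (4.14) at the preceding triple. The values of $t,d,q$ are shown to five decimals as an aid to checking. The hypotheses of the lemma hold in every row.

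| $k$ | $\eta$ | $\zeta$ | $\xi$ | $t$ | $d$ | $q$ |
|---|---|---|---|---|---|---|
| 0 | 0.4965 | 0 | 0.332 | 0.55813 | 0.05511 | 0.10362 |
| 1 | 0.4821 | 0.096 | 0.235 | 0.54021 | 0.08684 | 0.13755 |
| 2 | 0.4154 | 0.173 | 0.300 | 0.45854 | 0.15941 | 0.19626 |
| 3 | 0.2115 | 0.283 | 0.363 | 0.22268 | 0.23122 | 0.22958 |
| 4 | 0.0226 | 0.282 | 0.296 | 0.02273 | 0.12527 | 0.09485 |
| 5 | 0.1 | 0.1 | 0.1 | | | |

For a type $(s,s,s)$ with $s\le0.1$, we have $t\le1.025s$, $d\le2.23s^2$ and $q\le1.66s^2$. The entries of (4.14) are then at most $0.35s^2$, $1.57s^2$ and $1.86s^2$, so all are at most $2s^2$. By induction, $(\mathbf x_k,\mathbf z_k)$ has type $(s_k,s_k,s_k)$ for $k\ge5$, where

$$s_k=\tfrac12\,5^{-2^{k-5}}.$$

Let $\mathbf B(\mathbf w_k,\rho_k)$ be the corresponding nested balls in the original coordinates. For $k\ge5$,

$$\rho_k\le\rho_2\le0.751\cdot0.442\cdot0.460/L\le0.31\beta,\qquad\|\mathbf w_{k+1}-\mathbf w_k\|\le1.025s_k\rho_k .$$

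Since $s_{k+1}\le s_k/5$, the centres converge to a point $\mathbf x^*$ with $\|\mathbf x^*-\mathbf w_k\|\le1.3s_k\rho_k$. In particular, $\mathbf x^*$ lies in these balls. It is a zero of $\mathbf f$, because $\mathbf f'$ is bounded on them and $\|\mathbf f'(\mathbf w_k)^{-1}\mathbf f(\mathbf w_k)\|\le s_k\rho_k\to0$. Finally,

$$\|\mathbf x_k-\mathbf x^*\|\le3.3s_k\rho_k\le2\beta s_k.\qquad∎$$

Combining Theorem 4.2 with Theorem 4.1 for $(\theta_k,\tau_k)=(0,\frac12)$ gives the bounds announced in the introduction.

**Corollary 4.1.** *Let $h^*$ be the supremum of all $h$ such that, in all Banach spaces, (1.2) and $L\beta\le h$ imply that (1.1) is well defined and converges to a zero. Then $0.498\le h^*<1/2$.*

**Remark 4.2.** For the transport system of [9], started at $\mathbf 0$, Theorem 4.2 gives

$$\|\mathbf x_k-\mathbf x^*\|_\infty\le5^{-2^{k-5}}\qquad(k\ge5)$$

in every dimension, provided that $c(1+\alpha)\le0.498$. By [9, Theorem 4.1], these iterates converge monotonically to the minimal positive solution for all admissible $c$ and $\alpha$. The map in our Theorem 4.1 is not a Riccati system. It shows that the convergence observed in [9] at $c(1+\alpha)=1/2$ cannot be deduced from the maximum-norm constants $L$ and $\beta$ alone.

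## 5 Conclusions

Under a Lipschitz condition on the first derivative, the best Kantorovich-type constant for the two-step modified Newton method in Banach spaces lies in $[0.498,\,1/2)$. The failure at $1/2$ is shared by every method of the form (3.1) other than Newton's. It occurs for smooth maps of $\mathbb R^3$ with the maximum norm and for an open set of initial points.

Our construction gives no useful numerical lower bound on $1/2-h^*$, and we have not determined $h^*$ exactly. It also relies on the maximum norm, so it does not decide whether $L\beta\le1/2$ suffices for (1.1) in Hilbert spaces.
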